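# Anomalous Monte Carlo Rates for the Ensemble Kalman Filter under Random Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the randomness of the observations affects propagation of chaos for the ensemble Kalman filter (EnKF). Jorgensen, Baptista, Hoffmann, and Marzouk bound the error after $j$ steps by $(\log k)^{1+j/2}N^{-1/2}$ with probability $1-1/k$. We show that the growth of this exponent is real, that it ends in a power law, and that it can change the rate in $N$. For every $\alpha>0$ we construct a model with smooth contractive dynamics, linear observations, and Gaussian noise in which the rescaled long-time error has tail index $\alpha$. In particular, the time-uniform expected error can be of exact order $N^{-\theta}$ for any $\theta\in(0,1/2)$. Power laws also appear in every dimension under arbitrarily weak nonlinearity. If a fully observed, invertible, contractive linear model is perturbed by $\epsilon\psi$, where $\psi$ is any nonconstant $C_b^2$ map, then for small $\epsilon$ the time-uniform Monte Carlo rate holds in $L^q$ only up to a critical moment of order $\epsilon^{-2}$. The proofs combine renewal theory with a construction of observation paths along which the mean-field filter is unstable.

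## 1. Introduction

### 1.1. Problem Statement

Let $\Psi:\mathbb R^n\to\mathbb R^n$ be Lipschitz and let $H$ be a matrix with $n$ columns. We consider the hidden Markov model
$$X^j=\Psi(X^{j-1})+\xi^{j-1},\qquad Y^j=HX^j+\eta^j,\qquad j\ge1. \tag{1}$$
The variables $X^0\sim\mu^0$, $\xi^j\sim\mathcal N(0,\Sigma)$, and $\eta^j\sim\mathcal N(0,\Lambda)$ are independent and Gaussian, with $\Sigma,\Lambda\succ0$.

The EnKF [2, 3] uses $N$ independent copies $(x_\ell^{a,0},\xi_\ell,\eta_\ell)$ of $(X^0,\xi,\eta)$, independent of the model, and sets
$$x_\ell^{f,j}=\Psi(x_\ell^{a,j-1})+\xi_\ell^{j-1},\qquad x_\ell^{a,j}=x_\ell^{f,j}+\hat K^j\bigl(Y^j-Hx_\ell^{f,j}-\eta_\ell^j\bigr). \tag{2}$$
Here $\hat K^j=\mathcal K(\hat P^j)$, where $\mathcal K(P)=PH^\top(HPH^\top+\Lambda)^{-1}$ and $\hat P^j$ is the covariance of the empirical measure of the $x^{f,j}_\ell$.

The mean-field particles $v_\ell^{f,j},v_\ell^{a,j}$ follow (2) with the same inputs and with the gain $K^j=\mathcal K(P^j)$, where $P^j=\mathrm{Cov}(v_1^{f,j}\mid Y)$. Given $Y$, they are i.i.d., with means $m^{f,j}$ and $m^{a,j}$. This is the synchronous coupling used in [1].

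Let $\hat\mu^{a,j}_{X,N}$ and $\tilde\mu^{a,j}_{X,N}$ be the empirical measures of the two analysis ensembles. We measure the error in three ways:
$$e^j=\Bigl(\frac1N\sum_{\ell}|x_\ell^{a,j}-v_\ell^{a,j}|^2\Bigr)^{1/2},\qquad W^j=W_2\bigl(\hat\mu^{a,j}_{X,N},\tilde\mu^{a,j}_{X,N}\bigr),\qquad D^j=\Bigl|\frac1N\sum_\ell x_\ell^{a,j}-m^{a,j}\Bigr|.$$
The symbol $\mathcal E^j$ stands for any one of them. The error $D^j$ does not depend on a choice of coupling.

Jorgensen, Baptista, Hoffmann, and Marzouk [1, Theorem 3.1] prove the following for a class of transport ensemble filters that contains (2). If $N\ge(\log k)^2$, then with probability at least $1-1/k$ over particles and observations,
$$W^j\le C_J\,\frac{(\log k)^{1+j/2}}{\sqrt N}\qquad\text{for }1\le j\le J. \tag{3}$$
A constant that grows with the horizon is usual in such estimates. In (3), however, the shape of the tail also changes with time: each step contributes a factor $\sqrt{\log k}$, which bounds one random innovation. We ask two questions about this factor.

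1. Does the error really acquire heavier tails with each observation?
2. If so, what do the tails become at large times, and does the rate $N^{-1/2}$ survive?

To isolate the effect, we only consider models in which the signal is contractive and $\sqrt N\mathcal E^j$ is tight, uniformly in $j$ and $N$.

**Remark 1.1.** The gain in (2) is the classical one of [3]. The EnKF example in [1, Section 4.1] also includes the perturbations $\eta_\ell^j$ in the empirical cross-covariance. The two versions have the same mean-field limit, and the proofs in Section 4 apply to both without change.

### 1.2. Related Work

On finite horizons, mean-field convergence of the EnKF goes back to Le Gland, Monbet, and Tran [3] and to Mandel, Cobb, and Beezley [4]. Calvello et al. [5] treat near-linear models. The bound (3) implies the rate $N^{-1/2}$ in every $L^q$ at each fixed time.

Time-uniform results mostly concern linear models, beginning with Del Moral and Tugaut [6] in continuous time. In discrete time, Del Moral and Horton [7] obtain the rate $N^{-1/2}$ in every $L^q$ in one dimension. Del Moral, Nasri, and Rémillard [8] obtain it for covariances and gains in any dimension. Cheng, Sanz-Alonso, and Waniorek [9] prove time-uniform bounds with logarithmic dependence on the confidence level, for square-root filters without process noise. Our results show that both features can be destroyed by an arbitrarily small nonlinearity in (1).

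For nonlinear systems, time-uniform upper bounds under stability conditions appear in [10, 11]. Heavy tails are known for the sample covariance of the linear ensemble Kalman–Bucy filter [12], but there the tail index grows with $N$. We know of no earlier result showing that the true time-uniform rate of an ensemble filter can be a power of $N$ slower than $N^{-1/2}$.

The mechanism behind our power laws is classical. Linear recursions with random multipliers have polynomial tails, by the theorems of Kesten [13] and Goldie [14]. Related exponents govern two-point motions of stochastic flows [15] and noisy synchronization [16]. Nakao [17] and Teramae and Kuramoto [18] derive anomalous scaling of moments with respect to a weak additive noise. The growth of confidence exponents under multiplicative noise is noted in [19]. Our contribution is to prove that this mechanism operates in the particle system (2), where the multipliers are supplied by the data and the weak noise is the sampling error.

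### 1.3. Main Results

Theorem 4.1 answers the second question exactly in a family of three-dimensional models. For each $\alpha>0$, one of these models satisfies
$$\sup_j\mathbb P\bigl(\sqrt N\,\mathcal E^j>t\bigr)\asymp t^{-\alpha}\qquad\text{for }1\le t\le c\sqrt N.$$
Thus the logarithmic factor in (3) turns into $k^{1/\alpha}$. For $q\ne\alpha$ we obtain
$$\sup_j\mathbb E(\mathcal E^j)^q\asymp N^{-\min(q,\alpha)/2}.$$
If $\alpha<1$, the typical error is still $O(N^{-1/2})$, but the expected error is of order $N^{-\alpha/2}$. Proposition 4.2 answers the first question: the exponent $1+j/2$ in (3) cannot be lowered below $(j+1)/2$.

Theorem 3.2 shows that power laws do not depend on the special structure of these models. For $\Psi(x)=Ax+\epsilon\psi(x)$ with any nonconstant $\psi\in C_b^2$, and under Assumption 3.1,
$$t^{-C/\epsilon^2}\lesssim\sup_j\mathbb P\bigl(\sqrt N\,\mathcal E^j>t\bigr)\lesssim t^{-c/\epsilon^2}\qquad\text{for }1\le t\le c_\epsilon\sqrt N.$$
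The main point is the lower bound. The upper bound shows that its exponent has the right order.

Section 2 explains the strategy. Sections 3 and 4 contain the precise statements and proofs, and Appendix A collects auxiliary results.

### 1.4. Notation and Basic Definitions

We write $\delta=N^{-1/2}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. For a tuple $x=(x_\ell)_{\ell\le N}$, let $\bar x$ be its mean, $\|x\|_N^2=N^{-1}\sum_\ell|x_\ell|^2$, and $s(x)=\|x-\bar x\|_N$. The empirical cross-covariance, normalized by $1/N$, satisfies $\|\mathrm{Cov}_N(x,x')\|\le s(x)s(x')$.

Conditioning on $Y=y$ is denoted by $\mathbb P_y$ and $\mathbb E_y$. Constants $c,C>0$ depend on the model and may change from line to line. They never depend on $N$, $j$, $t$, or $y$, unless a subscript says so. The symbol $O(b)$ denotes a quantity bounded by $Cb$. The symbol $O_*(b)$ denotes a random quantity whose $L^q(\mathbb P_y)$ norm is at most $C_qb$ for every $q<\infty$.

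We use two standard sampling bounds.

- An average of $N$ conditionally independent, centered variables with uniformly bounded moments is $O_*(\delta)$, by the Marcinkiewicz–Zygmund inequality.
- If $\zeta$ is an i.i.d. Gaussian tuple independent of $x$, and $s(x)=O_*(1)$, then $\mathrm{Cov}_N(x,\zeta)=O_*(\delta)$. Indeed, given $x$, its entries are centered Gaussians of variance at most $Cs(x)^2/N$.

## 2. Error Feedback and Proof Strategy

### 2.1. Deriving the Error Recursion

Subtracting the two analysis steps gives
$$x_\ell^{a,j}-v_\ell^{a,j}=(I_n-\hat K^jH)(x_\ell^{f,j}-v_\ell^{f,j})+(\hat K^j-K^j)\bigl(Y^j-Hv_\ell^{f,j}-\eta_\ell^j\bigr). \tag{4}$$
The last bracket has conditional mean equal to the innovation $\iota^j=Y^j-Hm^{f,j}$. A gain error therefore translates the whole ensemble by about $(\hat K^j-K^j)\iota^j$.

If $\Psi$ is affine, a translation has no effect on later gains. Otherwise it can change the next forecast covariance and create a new gain error. Heuristically, the gain error then follows a recursion
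$$Z^j\approx\beta\,\iota^jZ^{j-1}+N^{-1/2}\cdot\text{noise} \tag{5}$$
until it reaches order one. A run of $\log t$ large innovations amplifies the sampling noise by a factor $t$, and the probability of such a run is only polynomially small in $t$.

### 2.2. Idea of the Proof

For the upper bounds we condition on $Y$, control the particle noise in every $L^q$, and then average the resulting products of innovations.

For the lower bounds we first select a set of observation paths that amplify perturbations. We must then rule out cancellation among the sampling errors. To do so, we add a common vector of size $\kappa\delta$ to the $N$ Gaussian inputs of the EnKF at one time, leaving the mean-field particles unchanged. We call this a *kick*. For large $\kappa$, the amplified kick dominates the sampling errors. By Lemma A.1, removing the kick costs a factor that is independent of $N$ and $t$.

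In Section 3 the amplifying paths follow an unstable periodic cycle, whose existence comes from Liouville's theorem. In Section 4 the recursion (5) holds with i.i.d. multipliers, and the paths are found by exponential tilting.

## 3. Proving Power-Law Tails under Weak Nonlinearity

### 3.1. Power-Law Statements

**Assumption 3.1.** We have $H=\Lambda=I_n$ and $\Psi(x)=Ax+\epsilon\psi(x)$ with $0\le\epsilon\le1$, where:

1. *Linear part:* $A$ is invertible and $a=\|A\|<1$.
2. *Nonlinear part:* $\psi\in C^2(\mathbb R^n;\mathbb R^n)$ is nonconstant, and it is bounded together with its first two derivatives.

In this section, constants may depend on $A,\psi,\Sigma,\mu^0$. Dependence on $\epsilon$ is shown by a subscript.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. There are $\epsilon_0,c,C>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and $N\ge1$.*

*(i) If $0<q\le c\epsilon^{-2}$, then $\sup_j\mathbb E(\mathcal E^j)^q\le C_qN^{-q/2}$.*

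*(ii) If $1\le t\le c_\epsilon\sqrt N$, then*
$$\liminf_{J\to\infty}\frac1J\sum_{j=1}^J\mathbb P\bigl(\sqrt N\,\mathcal E^j>t\bigr)\ge c_\epsilon\,t^{-C/\epsilon^2}.$$

Taking $t=c_\epsilon\sqrt N$ shows that errors of order one occur with a frequency that is only polynomially small in $N$. This gives the following corollary.

**Corollary 3.3.** *The critical moment $q_*=\sup\{q:\sup_{N,j}N^{q/2}\,\mathbb E(\mathcal E^j)^q<\infty\}$ satisfies $c\epsilon^{-2}\le q_*\le C\epsilon^{-2}$.*

For $\epsilon=0$, Proposition 3.6 below gives $q_*=\infty$.

### 3.2. Controlling the Mean-Field Measure

Here $\mathcal K(P)=I_n-(I_n+P)^{-1}$. Put $F^j=I_n-K^j$ and $\hat F^j=I_n-\hat K^j$. These matrices and the gains are symmetric, with spectrum in $[0,1]$, and
$$\hat K^j-K^j=\hat F^j(\hat P^j-P^j)F^j,\qquad F^jP^jF^j+(K^j)^2=K^j. \tag{6}$$
Both identities hold for arbitrary covariance matrices. The first shows that $\mathcal K$ is $1$-Lipschitz. Hence $K\mapsto\mathcal K(AKA^\top+\Sigma)$ is an $a^2$-contraction on positive semidefinite matrices. Let $K\succ0$ be its fixed point, and set
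$$P=AKA^\top+\Sigma,\qquad F=I_n-K,\qquad E=FA.$$

**Lemma 3.4.** *The centered mean-field particles are $O_*(1)$, and $K^j\succeq cI_n$. If $\epsilon>0$, there is $j_*=j_*(\epsilon)$ such that for all $j\ge j_*$ and all $y$,*
$$\|K^j-K\|+W_2\bigl(\mathrm{Law}_y(v_1^{a,j}-m^{a,j}),\,\mathcal N(0,K)\bigr)\le C\epsilon.$$

*Proof.* The centered particle $g^j=v_1^{a,j}-m^{a,j}$ satisfies
$$g^j=F^j\bigl(Ag^{j-1}+O(\epsilon)+\xi_1^{j-1}\bigr)-K^j\eta_1^j.$$
The moment bounds follow from $\|F^jA\|\le a$. The lower bound on $K^j$ follows from $P^j\succeq\Sigma$.

By (6), $\mathrm{Cov}(g^j)=K^j$ for $j\ge1$. Thus $P^{j+1}=AK^jA^\top+\Sigma+O(\epsilon)$, and $\|K^{j+1}-K\|\le a^2\|K^j-K\|+C\epsilon$.

The chain $G^j=F(AG^{j-1}+\xi_1^{j-1})-K\eta_1^j$ preserves $\mathcal N(0,K)$. Started from this law, it satisfies
$$\|g^j-G^j\|_{L^2}\le a\|g^{j-1}-G^{j-1}\|_{L^2}+C\epsilon+C\|K^j-K\|.$$
Iterating the last two inequalities proves the claim. ∎

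### 3.3. Moment Bounds for the Interacting Particle System

We separate the error into a translation, a deformation, and a gain error:
$$d^j=\bar x^{a,j}-\bar v^{a,j},\qquad r^j=s(x^{a,j}-v^{a,j}),\qquad\Delta^j=\hat K^j-K^j,\qquad \Delta^0=0.$$
Note that $(e^j)^2=|d^j|^2+(r^j)^2$ and $\|\Delta^j\|\le1$.

**Lemma 3.5.** *There are random variables $\nu^j=O_*(\delta)$ with $|\bar v^{a,j}-m^{a,j}|\le\nu^j$ and*
$$\|\Delta^j\|\le a^2\|\Delta^{j-1}\|+C\epsilon e^{j-1}+\nu^j, \tag{7}$$
$$e^j\le(a+C\epsilon)e^{j-1}+(C+|\iota^j|)\|\Delta^j\|+\nu^j, \tag{8}$$
$$r^j\le ar^{j-1}+C\epsilon e^{j-1}+C\|\Delta^j\|+\nu^j. \tag{9}$$
*If the $\eta_\ell^{j_0}$ are kicked, the same statements hold for $j>j_0$, with the same constants.*

*Proof.* We have $s(x^{f,j})\le a\,s(x^{a,j-1})+C+s(\xi^{j-1})$ and $s(x^{a,j})\le s(x^{f,j})+s(\eta^j)$. Hence all these spreads are $O_*(1)$. The sampling bounds and (6) give $\mathrm{Cov}_N(x^{a,j})=\hat K^j+O_*(\delta)$ for $j\ge1$. At time $0$, the empirical covariance is $\mathrm{Cov}(\mu^0)+O_*(\delta)$.

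Write $x=x^{a,j-1}$ and $v=v^{a,j-1}$, and define
$$Q(x)=\mathrm{Cov}_N(Ax,\psi(x))+\mathrm{Cov}_N(\psi(x),Ax)+\epsilon\,\mathrm{Cov}_N(\psi(x)).$$
The matrix $Q(v)$ is within $O_*(\delta)$ of its population version. Therefore
$$\hat P^j-P^j=A\Delta^{j-1}A^\top+\epsilon\bigl(Q(x)-Q(v)\bigr)+O_*(\delta). \tag{10}$$
The first term of $Q(x)-Q(v)$ equals
$$\mathrm{Cov}_N\bigl(A(x-v),\psi(x)\bigr)+\mathrm{Cov}_N\bigl(Av,\psi(x)-\psi(v)\bigr). \tag{11}$$
The second term is the transpose of (11), and the third is $O(\epsilon e^{j-1})$. Now $s(v)\le C+O_*(\delta)$ and $\|\psi(x)-\psi(v)\|_N\le C\min(e^{j-1},1)$. So (11) has norm at most $Ce^{j-1}+O_*(\delta)$, and (7) follows from (6) and (10).

Next let $\zeta_\ell=v_\ell^{f,j}-m^{f,j}+\eta_\ell^j$. Then $\bar\zeta=O_*(\delta)$ and $\|\zeta\|_N\le C+O_*(\delta)$. Equation (4) reads
$$x_\ell^{a,j}-v_\ell^{a,j}=\hat F^j\bigl[A(x_\ell-v_\ell)+\epsilon(\psi(x_\ell)-\psi(v_\ell))\bigr]+\Delta^j(\iota^j-\zeta_\ell). \tag{12}$$
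Applying $\|\cdot\|_N$ and $s(\cdot)$ gives (8) and (9).

A kick only translates $x^{a,j_0}$. It affects neither the recursive bounds on the spreads nor the covariance of that ensemble, so the argument applies at all later times. ∎

**Proposition 3.6.** *If $\epsilon\ge0$ is small enough, $q\ge1$, and $q\epsilon^2\le c$, then $e^j+\|\Delta^j\|$ has $L^q(\mathbb P)$ norm at most $C_q\delta$ for all $j$.*

*Proof.* *Step I: fixed observations.* Put $\tilde\nu^j=\sum_{i=1}^ja^{2(j-i)}\nu^i=O_*(\delta)$. Define $g^0=0$ and $g^j=a^2g^{j-1}+e^{j-1}$. By (7), $\|\Delta^j\|\le C\epsilon g^j+\tilde\nu^j$.

Let $\rho=(1+a)/2$ and $U^j=e^j+\frac{1-a}2g^j$. By (8),
$$U^j\le\bigl(\rho+C\epsilon(1+|\iota^j|)\bigr)U^{j-1}+C(1+|\iota^j|)\tilde\nu^j.$$
The innovations are functions of $y$, so
$$\|U^j\|_{L^q(\mathbb P_y)}\le C_q\delta\sum_{i=1}^j(1+|\iota^i|)\,\rho^{j-i}\exp\Bigl(C\epsilon\sum_{i<l\le j}(1+|\iota^l|)\Bigr). \tag{13}$$

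*Step II: random observations.* We have $X^j-m^{a,j}=F^j(X^j-m^{f,j})-K^j\eta^j$. Thus $|X^j-m^{a,j}|$ and $1+|\iota^j|$ are both at most $a|X^{j-1}-m^{a,j-1}|+\Gamma_j$, where $\Gamma_j=C+|\xi^{j-1}|+|\eta^j|$. With $\Gamma_0=|X^0-m^{a,0}|$, this gives
$$1+|\iota^l|\le\sum_{k\le l}a^{l-k}\Gamma_k.$$
The $\Gamma_k$ are independent, and $\mathbb E\exp(\theta\Gamma_k)\le\exp(C\theta+C\theta^2)$ for $\theta\ge0$.

The inner sum in (13) is therefore at most $\sum_kw_k\Gamma_k$, with $0\le w_k\le C$ and $\sum_kw_k\le C(j-i)$. So the exponential in (13) has $L^{2q}(\mathbb P)$ norm at most $\exp\bigl(C(\epsilon+q\epsilon^2)(j-i)\bigr)$. By Hölder's inequality, the sum in (13) is bounded in $L^q(\mathbb P)$ as soon as $C(\epsilon+q\epsilon^2)\le\frac12\log(1/\rho)$. ∎

### 3.4. Constructing Unstable Observation Paths

From now on $\epsilon>0$. The feedback in (5) is of order one when the innovations have size $1/\epsilon$. We therefore rescale:
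$$z^j=(d^j,\Delta^j/\epsilon)\in\mathcal Z=\mathbb R^n\times\mathrm{Sym}_n,\qquad u^j=\epsilon\iota^j.$$
The norm on $\mathcal Z$ is $|(d,S)|=|d|+\|S\|$. For $G\sim\mathcal N(0,K)$, define
$$\mathsf b(m)=\mathrm{Cov}(AG,\psi(m+G))+\mathrm{Cov}(\psi(m+G),AG),\qquad B(m)[d]=\sum_id_i\,\partial_i\mathsf b(m).$$
The function $\mathsf b$ is bounded, and $B$ is bounded and Lipschitz. For a linear map $B:\mathbb R^n\to\mathrm{Sym}_n$ and $u\in\mathbb R^n$, let $L(B,u)$ be the operator on $\mathcal Z$ given by
$$L(B,u)(d,S)=(Ed+S'u,\;S'),\qquad S'=ESE^\top+FB[d]F. \tag{14}$$

**Lemma 3.7.** *The variables $\nu^j$ of Lemma 3.5 can be chosen so that the following also holds. If $j>j_*$, $e^{j-1}\le2\epsilon$, and $\|\Delta^j\|\le\epsilon$, then*
$$\bigl|z^j-L\bigl(B(m^{a,j-1}),u^j\bigr)z^{j-1}\bigr|\le C(1+|u^j|)\bigl(\epsilon|z^{j-1}|+r^{j-1}+\nu^j/\epsilon\bigr).$$

*Proof.* Write $d=d^{j-1}$ and $r=r^{j-1}$. The first term of (11) is $O(r)$. For the second, Taylor's formula gives
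$$\Bigl\|\psi(x)-\psi(v)-\sum_id_i\,\partial_i\psi(v)\Bigr\|_N\le C(r+|d|^2).$$
By the sampling bounds and Lemma 3.4,
$$\mathrm{Cov}_N(Av,\partial_i\psi(v))=\mathrm{Cov}\bigl(AG,\partial_i\psi(m^{a,j-1}+G)\bigr)+O(\epsilon)+O_*(\delta).$$
Since $r,|d|\le2\epsilon$, we obtain, after enlarging $\nu^j$,
$$Q(x)-Q(v)=B(m^{a,j-1})[d]+O(r+\epsilon|d|+\nu^j).$$
Insert this in (10) and (6), and use that $F^j$ and $\hat F^j$ both equal $F+O(\epsilon)$. This gives the estimate for the second component. For the first, averaging (12) gives
$$d^j=Ed+(\Delta^j/\epsilon)u^j+O(\epsilon e^{j-1}+\nu^j).\qquad∎$$

Since $m^{a,j}=m^{f,j}+K^j\iota^j$, the observations can move the mean-field mean to any location. The next result finds a periodic sequence of locations along which (14) is unstable. It is the only place where we use that $\psi$ is nonconstant.

**Proposition 3.8.** *There are $p\ge2$ and $u_1,\dots,u_p\in\mathbb R^n$ with the following property. For every $\epsilon\in(0,1]$ there is a $p$-periodic sequence $(\mathsf m_i)$ in $\mathbb R^n$ such that*
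$$|\mathsf m_i|\le C/\epsilon,\qquad\epsilon K^{-1}(\mathsf m_i-A\mathsf m_{i-1})=u_i+O(\epsilon),$$
*and $\mathbf M=L(B(\mathsf m_{p-1}),u_p)\cdots L(B(\mathsf m_0),u_1)$ has spectral radius at least $5$.*

*Proof.* *Step I: the feedback does not vanish.* Let $(\mathbf e_i)$ be the standard basis, and consider the row vectors
$$\tau_k(m)=\sum_i\mathbf e_i^\top E^kF\,\partial_i\mathsf b(m).$$
We claim that $\tau_{p-1}(m_*)\ne0$ for some $p\ge2$ and some $m_*$. Suppose not. By the Cayley–Hamilton theorem, $E^{-1}$ is a linear combination of positive powers of $E$. Hence $\tau_{-1}\equiv0$.

Let $f(m)=A^{-1}\mathbb E\psi(m+G)$. This function is smooth, and it is bounded together with all its derivatives. Gaussian integration by parts gives
$$\mathsf b=A\bigl(K(\nabla f)^\top+(\nabla f)K\bigr)A^\top,$$
where $\nabla f$ is the Jacobian. Since $E^{-1}F=A^{-1}$, the identity $\tau_{-1}\equiv0$ becomes
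$$\mathcal Lf+K\nabla\operatorname{div}f=0,\qquad\mathcal L=\sum_{i,l}K_{il}\,\partial_i\partial_l.$$
Taking the divergence yields $2\mathcal L\operatorname{div}f=0$. By Liouville's theorem, $\operatorname{div}f$ is constant. Then $\mathcal Lf=0$, so $f$ is constant as well. Convolution with a nondegenerate Gaussian is injective on bounded functions. Thus $\psi$ is constant, a contradiction.

*Step II: one excursion.* For $g\in\mathbb R^n$ and $\theta_1,\dots,\theta_{p-1}\in[-R,R]^n$, set
$$\mathsf m_0=m_*,\qquad\mathsf m_1=g/\epsilon+\theta_1,\qquad\mathsf m_i=\theta_i\quad(2\le i\le p-1).$$
For fixed $g$ and $R$, the two required estimates hold with $u_1=K^{-1}g$, $u_2=-K^{-1}Ag$, and $u_i=0$ for $i\ge3$.

Let $\mathbf M_0$ be the product obtained from $\mathbf M$ by replacing $B(\mathsf m_1),\dots,B(\mathsf m_{p-1})$ with $0$. With $S_1=ESE^\top+FB(m_*)[d]F$, formula (14) gives
$$\mathbf M_0(d,S)=\bigl(E^pd+E^{p-1}S_1w,\;E^{p-1}S_1(E^\top)^{p-1}\bigr),\qquad w=u_1+E^\top u_2.$$
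Consequently $\operatorname{Tr}\mathbf M_0$ equals $\tau_{p-1}(m_*)Fw$ plus a term that does not depend on $g$.

Since $FK^{-1}=P^{-1}$, we have $w=(K^{-1}-A^\top P^{-1}A)g$. The matrix in brackets is positive definite, because $P\succ AKA^\top$. We can therefore fix $g$ so that $\operatorname{Tr}\mathbf M_0\ge5\dim\mathcal Z+1$.

*Step III: averaging the other locations.* Let the $\theta_i$ be independent and uniform on $[-R,R]^n$. Since $B$ is the derivative of a bounded function, $\mathbb EB(\mathsf m_i)=O(1/R)$ for $1\le i\le p-1$, uniformly in $\epsilon$. The product $\mathbf M$ is affine in each $B(\mathsf m_i)$ separately, so
$$\mathbb E\operatorname{Tr}\mathbf M=\operatorname{Tr}\mathbf M_0+O(1/R).$$
Fix $R$ large, independently of $\epsilon$. Some choice of the $\theta_i$ then gives $\operatorname{Tr}\mathbf M\ge5\dim\mathcal Z$, which bounds the spectral radius from below. ∎

### 3.5. Proof of the Main Power-Law Result

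*Proof of Theorem 3.2.* Part (i) follows from Proposition 3.6 and Lemma A.2. By the same lemma, it suffices to prove (ii) for $D^j$ and large $t$.

We show that every sequence $\epsilon\to0$ has a subsequence along which (ii) eventually holds. The constant in the exponent will come from Step I and will not depend on the sequence, so this is enough.

Pass to a subsequence along which the $p$ operators $L(B(\mathsf m_{i-1}),u_i)$ converge to limits $L_i$. The product $\mathbf M=L_p\cdots L_1$ has spectral radius at least $5$. After a cyclic relabeling, Lemma A.3 provides $h\in\mathbb R^n$, $\lambda>3$, $\gamma>0$, and a positively homogeneous Lipschitz function $V$ with
$$V(h,0)=1,\qquad V(\mathbf Mz)\ge\lambda V(z)+\gamma|z|. \tag{15}$$
Extend $L_i$ and $u_i$ periodically. Fix a small $\epsilon$ in the subsequence and a time $j_0>j_*$. Let $t_0\le t\le\epsilon\sqrt N$, where $t_0=t_0(\epsilon)$ is large. Put $\tau=t\delta\le\epsilon$ and $T=\lceil\log_2t\rceil$. We work on the time window $\mathcal J=\{j_0,\dots,j_0+pT\}$.

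*Step I: selecting the observations.* Let $\mathcal Y$ be the set of paths $y$ such that
$$|m^{a,j_0-1}|\le C,\qquad\mathbb E_y\bigl(e^{j_0-1}+\|\Delta^{j_0-1}\|\bigr)\le C\delta,\qquad|m^{a,j}-\mathsf m_{j-j_0}|\le\epsilon\quad(j\in\mathcal J).$$
The moments of $X^j$ are bounded uniformly in time. So are those of $X^j-m^{a,j}$, by the proof of Proposition 3.6. By that proposition and Markov's inequality, the first two conditions and $|X^{j_0-1}|\le C$ hold together with probability at least $1/2$. They depend only on $(X,Y)$ up to time $j_0-1$.

Given $(X,Y)$ up to time $j-1$, the pair formed by $X^j$ and $m^{a,j}=F^jm^{f,j}+K^j(X^j+\eta^j)$ is Gaussian. Its covariance lies between $cI_{2n}$ and $CI_{2n}$. Its mean is $O(1/\epsilon)$ whenever $X^{j-1}$ and $m^{a,j-1}$ are. In that case, the event $\{|X^j|\le1,\ |m^{a,j}-\mathsf m_{j-j_0}|\le\epsilon\}$ has conditional probability at least $\exp(-C/\epsilon^2)$. Hence
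$$\mathbb P(Y\in\mathcal Y)\ge\tfrac12\exp\bigl(-C(pT+1)/\epsilon^2\bigr)\ge c_\epsilon t^{-C'/\epsilon^2}. \tag{16}$$

Fix $y\in\mathcal Y$. We have $u^j=\epsilon(K^j)^{-1}(m^{a,j}-Am^{a,j-1}+O(\epsilon))$. Thus $u^{j_0}=O(1)$, and for $1\le i\le pT$,
$$u^{j_0+i}=u_i+O(\epsilon),\qquad L\bigl(B(m^{a,j_0+i-1}),u^{j_0+i}\bigr)=L_i+o(1). \tag{17}$$
Here $o(1)$ tends to zero along the subsequence, uniformly in all other variables. By (7) and (8), we also have $\mathbb E_y(|z^{j_0}|+r^{j_0})\le C_\epsilon\delta$.

*Step II: the kick.* Let $1\le\kappa\le t_0$. Subtract $\kappa\delta(K^{j_0})^{-1}h$ from each $\eta_\ell^{j_0}$ used by the EnKF. This translates $x^{a,j_0}$ by
$$\kappa\delta\,\hat K^{j_0}(K^{j_0})^{-1}h=\kappa\delta h+O(\|\Delta^{j_0}\|).$$
Until the end of Step III, all errors refer to the kicked ensemble. By Markov's inequality and a union bound, with $\mathbb P_y$-probability at least $1/2$,
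$$|z^{j_0}-\kappa\delta(h,0)|+r^{j_0}\le C_\epsilon\delta,\qquad\nu^{j_0+i}\le C_\epsilon(1+i)^2\delta\quad(i\ge0). \tag{18}$$
The constant $C_\epsilon$ does not depend on $\kappa$. For $t_0$ large, (18) implies that $\|\Delta^{j_0}\|$, $r^{j_0}$, and all $\nu^j$ with $j\in\mathcal J$ are at most $\epsilon\tau$.

*Step III: amplification.* We claim that, for a suitable $\kappa=\kappa(\epsilon)$, (18) implies $\max_{\mathcal J}|d^j|>\tau$.

Suppose instead that $|d^j|\le\tau$ on $\mathcal J$. Induction with (7) and (9) gives, for small $\epsilon$ and all $j\in\mathcal J$,
$$\|\Delta^j\|\le C_1\epsilon\tau,\qquad r^j\le C_2\epsilon\tau,\qquad e^j\le2\tau. \tag{19}$$
Here one first chooses $C_1$ and then $C_2$, both independent of $\epsilon$. So Lemma 3.7 applies at every step in the window. With (17), (7), and (9), it yields
$$|z^j-L_{j-j_0}z^{j-1}|\le o(1)|z^{j-1}|+Cr^{j-1}+C\nu^j/\epsilon,$$
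$$r^j\le(a+C\epsilon)r^{j-1}+C\epsilon|z^{j-1}|+C\nu^j.$$
Write $z_k=z^{j_0+pk}$ and $r_k=r^{j_0+pk}$. Composing $p$ steps and using (18), we get for small $\epsilon$
$$|z_{k+1}-\mathbf Mz_k|\le o(1)|z_k|+C_3r_k+C_\epsilon(1+k)^2\delta,$$
$$r_{k+1}\le r_k+C\epsilon|z_k|+C_\epsilon(1+k)^2\delta.$$
Let $C_4=C_3\operatorname{Lip}(V)$ and $U_k=V(z_k)-C_4r_k$. By (15), for small $\epsilon$,
$$U_{k+1}\ge\lambda V(z_k)+(\gamma-o(1))|z_k|-2C_4r_k-C_\epsilon(1+k)^2\delta\ge\lambda U_k-C_\epsilon(1+k)^2\delta.$$
Moreover $U_0\ge(\kappa-C_\epsilon)\delta$ by (18). Summing the recursion gives $U_T\ge\lambda^T(\kappa-C'_\epsilon)\delta$, with $C'_\epsilon$ independent of $\kappa$ and $t$.

Choose $\kappa=C_\epsilon'+1$. Then $U_T\ge3^T\delta\ge t^{3/2}\delta$. On the other hand, (19) gives $U_T\le Ct\delta$. For $t_0$ large this is a contradiction, which proves the claim.

*Step IV: removing the kick.* Since $D^j\ge|d^j|-\nu^j$, the kicked ensemble satisfies $\max_{\mathcal J}D^j>\tau/2$ with probability at least $1/2$. By Lemma A.1, the original ensemble does so with $\mathbb P_y$-probability at least $\frac14\exp(-C\kappa^2)$. Together with (16), this gives
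$$\sum_{j\in\mathcal J}\mathbb P(D^j>t\delta/2)\ge c_\epsilon t^{-C'/\epsilon^2}.$$
This holds for every $j_0>j_*$, and $|\mathcal J|\le Ct$. Summing over consecutive windows proves (ii). ∎

## 4. Exact Rates in a Solvable Model

### 4.1. The Model and Its Convergence Rates

Theorem 3.2 determines only the order of the critical moment, which is large when $\epsilon$ is small. We now compute it exactly in a family of models where it takes every positive value.

**Theorem 4.1.** *For every $\alpha>0$ there is a model (1) with $n=3$, a scalar observation, and a bounded smooth map $\Psi$ with $\operatorname{Lip}(\Psi)\le1/2$, such that for $1\le t\le c\sqrt N$,*
$$c\,t^{-\alpha}\le\liminf_{j\to\infty}\mathbb P\bigl(\sqrt N\,\mathcal E^j>t\bigr)\le\sup_j\mathbb P\bigl(\sqrt N\,\mathcal E^j>t\bigr)\le C\,t^{-\alpha}. \tag{20}$$
*For each $q>0$, as $N\to\infty$, both $\sup_j\mathbb E(\mathcal E^j)^q$ and $\liminf_j\mathbb E(\mathcal E^j)^q$ are of exact order*
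$$\begin{cases}N^{-q/2}&\text{if }q<\alpha,\\ N^{-\alpha/2}\log N&\text{if }q=\alpha,\\ N^{-\alpha/2}&\text{if }q>\alpha.\end{cases}$$

**Proposition 4.2.** *In each of these models and for each $j\ge1$, there is $c_j>0$ such that for all large $k$ and all $N\ge N_0(j,k)$,*
$$\mathbb P\Bigl(W^j>c_j\frac{(\log k)^{(j+1)/2}}{\sqrt N}\Bigr)>\frac1k.$$

*The model.* Write the state as $(u,\phi,w)$. Let $\Theta$ be $2\pi$ times the standard normal distribution function, so that $\Theta(w)$ is a uniform angle when $w\sim\mathcal N(0,1)$. Set
$$\Psi(u,\phi,w)=\bigl(\cos(\Theta(w)-\omega\phi),\ \sin\Theta(w),\ 0\bigr),\qquad H(u,\phi,w)=u,$$
$$\Sigma=\operatorname{diag}(\gamma^2,\sigma^2,1),\qquad\Lambda=\gamma^2,\qquad\mu^0=\mathcal N(0,\Sigma).$$

The Jacobian of $\Psi$ is bounded and strictly triangular. In the coordinates $(u,\lambda\phi,\lambda^2w)$ with $\lambda$ large, the Lipschitz constant is therefore at most $1/2$. The EnKF commutes with this change of coordinates, and the errors change by bounded factors. So we may work in the original coordinates.

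The third coordinate of $X^{j-1}$ is standard normal and independent of the other two coordinates and of $Y^1,\dots,Y^{j-1}$. Hence the observations are i.i.d. Each is the cosine of a uniform angle plus an independent $\mathcal N(0,2\gamma^2)$ variable, and has variance $S=\frac12+2\gamma^2$.

*Choice of parameters.* Let $J_0(\omega)=\mathbb E\cos(\omega\sin\theta)$, with $\theta$ uniform, be the Bessel function. Let $\omega>0$ be a point where $J_0$ has a positive local maximum, and put
$$\gamma^2=\frac1{4J_0(\omega)},\qquad\beta=\frac{\omega J_0(\omega)}{2S}\exp(-\omega^2\sigma^2/2).$$
We choose $\omega$ and $\sigma$ so that
$$\mathbb E|\beta Y^1|^\alpha=1. \tag{21}$$

To see that this is possible, note that $S\le1/J_0(\omega)$ and $\mathbb E|Y^1|^\alpha\ge c_\alpha\gamma^\alpha$. At $\sigma=0$ we have $\beta\gamma\ge\omega J_0(\omega)^{3/2}/4$. This tends to infinity along the local maxima, where $J_0(\omega)\sim\sqrt{2/(\pi\omega)}$. For large $\omega$, the left side of (21) thus exceeds $1$ at $\sigma=0$. It decreases continuously to $0$ as $\sigma\to\infty$, since the law of $Y^1$ does not involve $\sigma$.

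### 4.2. Reduction to a Scalar Recursion

The error is governed by the statistic
$$Z^j=\frac1{2SN}\sum_\ell\sin(\omega\phi_\ell^{a,j}).$$
It satisfies $|Z^j|\le1$ and $Z^0=O_*(\delta)$. Put $Z^{-1}=0$. Let $b^j=1+|y^j|$ for $j\ge1$, and $b^j=1$ for $j\le0$.

We allow a kick that adds $\kappa\delta$ to the second coordinate of every $\xi_\ell^{j_0-1}$, or of every $x_\ell^{a,0}$ if $j_0=0$. It translates $\phi^{a,j_0}$ by $\kappa\delta$ and leaves the gain at time $j_0$ unchanged. For $j\ge1$, set
$$h^j=y^jZ^{j-1}+\kappa\delta\,\mathbf 1_{\{j=j_0\}}.$$

**Lemma 4.3.** *For $j\ge1$, uniformly in the kick,*
$$\bar\phi^{a,j}=h^j+O_*(\delta b^jb^{j-1}), \tag{22}$$
$$|Z^j|\le\beta|h^j|+O_*(\delta b^jb^{j-1}), \tag{23}$$
$$|Z^j-\beta h^j|\le C|h^j|\bigl(|h^j|+|Z^{j-1}|\bigr)+O_*(\delta b^jb^{j-1}). \tag{24}$$
*The second coordinate of $m^{a,j}$ is zero. Without a kick,*
$$e^j\le C\bigl(b^j|Z^{j-1}|+b^{j-1}|Z^{j-2}|\bigr)+O_*(\delta b^jb^{j-1}b^{j-2}). \tag{25}$$

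*Proof.* *Step I: the gain.* Since $\Psi$ is bounded, $\|x^{f,j}\|_N=O_*(1)$ apart from the translation due to the kick. The $w_\ell^{f,j}$ are fresh standard normal variables. They are independent of $u^{f,j}$, $\eta^j$, and $\phi^{a,j}$, because the second component of the gain does not involve them. Hence
$$\hat K_w^j=O_*(\delta),\qquad\|w^{a,j}-w^{f,j}\|_N=O_*(\delta b^j).$$
At time $0$ we put $w^{f,0}=w^{a,0}$.

Fix $j$, and let $\theta_\ell=\Theta(w_\ell^{f,j-1})$ and $\varphi_\ell=\omega\phi_\ell^{a,j-1}$. Define
$$u_\ell^\circ=\cos(\theta_\ell-\varphi_\ell)+\xi_{\ell,1}^{j-1},\qquad\phi_\ell^\circ=\sin\theta_\ell+\xi_{\ell,2}^{j-1}.$$
Apart from a kick at time $j$, these tuples differ from $u^{f,j}$ and $\phi^{f,j}$ by $O_*(\delta b^{j-1})$ in the norm $\|\cdot\|_N$.

Given $\phi^{a,j-1}$, the triples $(u_\ell^\circ,\phi_\ell^\circ,\eta_\ell^j)$ are independent and have bounded moments. They are symmetric, as one sees by replacing $\theta_\ell$ with $\theta_\ell+\pi$. The conditional means of $(u_\ell^\circ)^2$ and $u_\ell^\circ\phi_\ell^\circ$ are $\frac12+\gamma^2$ and $\frac12\sin\varphi_\ell$. The denominator of the gain is at least $\gamma^2$, so
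$$\hat K_\phi^j=Z^{j-1}+O_*(\delta b^{j-1}),\qquad\hat K_u^j=K_u+O_*(\delta b^{j-1}),\qquad K_u=\bigl(\tfrac12+\gamma^2\bigr)/S.$$
It follows that
$$\bigl\|\phi^{a,j}-\bigl[h^j+\phi^\circ-Z^{j-1}(u^\circ+\eta^j)\bigr]\bigr\|_N=O_*(\delta b^jb^{j-1}). \tag{26}$$
Averaging over $\ell$ gives (22).

*Step II: the recursion.* Write $z=Z^{j-1}$. By (26), conditional independence, and symmetry,
$$Z^j=\frac{\sin(\omega h^j)}{2S}\exp\bigl(-\omega^2\sigma^2/2-\omega^2\gamma^2z^2\bigr)\,\frac1N\sum_\ell g_\ell(z)+O_*(\delta b^jb^{j-1}),$$
where
$$g_\ell(z)=\frac1{2\pi}\int_0^{2\pi}\cos\bigl(\omega\sin\theta-\omega z\cos(\theta-\varphi_\ell)\bigr)\,d\theta.$$
We have $g_\ell(0)=J_0(\omega)$, $g_\ell'(0)=-\omega J_0'(\omega)\sin\varphi_\ell=0$, and $|g_\ell''|\le\omega^2/2$. By the choice of $\gamma$,
$$|g_\ell(z)/J_0(\omega)-1|\le\omega^2\gamma^2z^2.$$
Since $(1+x)\exp(-x)\le1$ for $x\ge0$, we conclude that
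$$Z^j=\frac\beta\omega\,\chi\sin(\omega h^j)+O_*(\delta b^jb^{j-1}),\qquad|\chi|\le1,\quad|\chi-1|\le Cz^2.$$
This implies (23) and (24).

*Step III: the coupled particles.* Mark mean-field coordinates with tildes. The moment computation of Step I shows inductively that $K^j=(K_u,0,0)^\top$, $\tilde w^{a,j}=w^{f,j}$, and $\tilde\phi^{a,j}=\phi^\circ$. The last variable is symmetric, which closes the induction and shows that its mean is zero. By (26),
$$\|\phi^{a,j}-\tilde\phi^{a,j}\|_N+\|w^{a,j}-\tilde w^{a,j}\|_N\le Cb^j|Z^{j-1}|+O_*(\delta b^jb^{j-1}).$$
The same bound at time $j-1$ controls $\|u^{f,j}-\tilde u^{f,j}\|_N$, since $\Psi$ does not depend on $u$. Finally,
$$u^{a,j}-\tilde u^{a,j}=(1-K_u)(u^{f,j}-\tilde u^{f,j})+(\hat K_u^j-K_u)(y^j-u^{f,j}-\eta^j),$$
and (25) follows. ∎

### 4.3. Proof of the Exact Rates

We use the Kesten–Goldie theorem in the following form [14, Theorem 4.1]. Let $(A_k,B_k)_{k\ge0}$ be i.i.d. pairs of positive variables, with $\log A_0$ nonarithmetic. Suppose that $\mathbb EA_0^\alpha=1$, $\mathbb EA_0^\alpha\log^+A_0<\infty$, and $\mathbb EB_0^\alpha<\infty$. Then
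$$\mathbb P\Bigl(\sum_{k\ge0}A_0\cdots A_{k-1}B_k>t\Bigr)\le Ct^{-\alpha}\qquad\text{for all }t>0.$$

*Proof of Theorem 4.1.* Extend $(Y^j)$ to a two-sided i.i.d. sequence, independent of the particle inputs. Redefine $b^j=1+|Y^j|$ for all $j\in\mathbb Z$, which only weakens Lemma 4.3. Set
$$M^j=\beta|Y^j|,\qquad R^j=\sum_{i\ge0}M^j\cdots M^{j-i+1}\,b^{j-i}b^{j-i-1}.$$
The sequence $(R^j)$ is stationary, and $R^j=M^jR^{j-1}+b^jb^{j-1}\ge1$.

The terms with even $i$ form a series of Kesten–Goldie type, with $A_k=M^{j-2k}M^{j-2k-1}$ and $B_k=b^{j-2k}b^{j-2k-1}$. The terms with odd $i$ sum to $M^j$ times a copy of that series which is independent of $M^j$. By (21),
$$\mathbb P(R^j>t)\le Ct^{-\alpha}. \tag{27}$$
Iterating (23) gives
$$\|Z^j\|_{L^q(\mathbb P_y)}\le C_q\,\delta R^j. \tag{28}$$
After a kick with $\kappa\ge1$, this bound holds with $\kappa\delta$ in place of $\delta$.

*Step I: upper bounds.* Take $q>\alpha$. By (27) and (28),
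$$\mathbb P(|Z^j|>t\delta)\le\mathbb E\min\bigl(1,(C_qR^j/t)^q\bigr)\le Ct^{-\alpha}\qquad(t>0).$$
In (25), $b^j$ is independent of $Z^{j-1}$ and has moments of all orders. The remainder is of order $\delta$ in every $L^q(\mathbb P)$. With Lemma A.2, this proves the upper bound in (20).

Since $|Z^j|\le1$, for every $q>0$ we also have
$$\mathbb E|Z^j|^q\le C_q\int_0^1x^{q-1}\min\bigl(1,(\delta/x)^\alpha\bigr)\,dx.$$
Together with (25), this gives the three upper bounds on the moments.

*Step II: selecting the observations.* Fix $t\ge1$ and a time $J$. Looking backward from $J$, define
$$\Pi_0=1,\qquad\Pi_i=M^J\cdots M^{J-i+1},\qquad T=\inf\{i:\Pi_i>t\}.$$
We use Cramér's change of measure. Under $\mathbb P^*$, let $Y^J,Y^{J-1},\dots$ be i.i.d., with density $|\beta y|^\alpha$ relative to their original law. The function $q\mapsto\mathbb E(M^J)^q$ is strictly convex and equals $1$ at $0$ and at $\alpha$. Hence $\mathbb E^*\log M^J>0$.

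It follows that $T<\infty$ and $\sum_{i\ge1}b^{J-i+1}/\Pi_i<\infty$, $\mathbb P^*$-almost surely. Lorden's inequality [20] bounds the expected overshoot:
$$\mathbb E^*\log(\Pi_T/t)\le\frac{\mathbb E^*(\log^+M^J)^2}{\mathbb E^*\log M^J}.$$
So, for a constant $C$ independent of $t$, the event
$$\mathcal B=\Bigl\{T<\infty,\quad\Pi_T\le Ct,\quad\sum_{i=1}^Tb^{J-i+1}/\Pi_i\le C\Bigr\}$$
satisfies $\mathbb P^*(\mathcal B)\ge1/2$. Therefore $\mathbb P(\mathcal B)=\mathbb E^*[\Pi_T^{-\alpha};\mathcal B]\ge ct^{-\alpha}$.

Given $\mathcal B$, the pair $(R^{J-T},R^{J-T-1})$ has its stationary law under $\mathbb P$, because $T$ is a stopping time for the reversed sequence. Define
$$\mathcal Y=\mathcal B\cap\{R^{J-T}+R^{J-T-1}\le C\}\cap\{R^J\le C't\}\cap\{T<J\}.$$
For large $C$, the first intersection retains at least half of $\mathbb P(\mathcal B)$. By (27), the second removes an arbitrarily small multiple of $t^{-\alpha}$ when $C'$ is large. The third removes at most $\mathbb P(J\le T<\infty)$, which tends to zero as $J\to\infty$. Thus $\mathbb P(\mathcal Y)\ge ct^{-\alpha}$ for all sufficiently large $J$.

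*Step III: amplification.* Fix a path in $\mathcal Y$, and apply a kick with $\kappa\ge1$ at time $j_0=J-T$. Since $R^{j_0}$ and $R^{j_0-1}$ are bounded, (24) and (28) give
$$\mathbb E_y|Z^{j_0}-\beta\kappa\delta|\le C\delta+C\kappa^2\delta^2.$$
For $j_0<j\le J$ they give
$$\mathbb E_y|Z^j-\beta y^jZ^{j-1}|\le C\delta\,b^jb^{j-1}+C\kappa^2\delta^2M^jb^j(R^{j-1})^2.$$
Let $\pi=\prod_{j_0<j\le J}\beta y^j$, so that $|\pi|=\Pi_T>t$. We unroll the recursion and use $\Pi_iR^{J-i}\le R^J$:
$$\begin{aligned}\mathbb E_y|Z^J-\pi\beta\kappa\delta|&\le C\Pi_T(\delta+\kappa^2\delta^2)+C\delta R^J+C\kappa^2\delta^2(R^J)^2\sum_{i=1}^T\frac{b^{J-i+1}}{\Pi_i}\\&\le C_1t\delta\,(1+\kappa^2t\delta).\end{aligned}$$
The constant $C_1$ does not depend on $\kappa$. Fix $\kappa\ge1$ with $\beta\kappa\ge4C_1+2$, and suppose $t\le\kappa^{-2}\sqrt N$. By Markov's inequality, the kicked ensemble satisfies $|Z^J|>2t\delta$ with probability at least $1/2$.

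*Step IV: removing the kick.* Lemma A.1 and Step II give $\mathbb P(|Z^J|>2t\delta)\ge ct^{-\alpha}$ for the original ensemble and all large $J$. The event $\{|Y^{J+1}|\ge1\}$ is independent of $Z^J$, and $D^{J+1}\ge|\bar\phi^{a,J+1}|$. By (22),
$$\mathbb P(D^{J+1}>t\delta)\ge ct^{-\alpha}-Ct^{-\alpha-1}.$$
Lemma A.2 now gives the lower bound in (20). Integrating it against $qt^{q-1}$ over $1\le t\le c\sqrt N$ and applying Fatou's lemma gives the lower bounds on the moments. ∎

*Proof of Proposition 4.2.* Constants may depend on $j$, and we take $b^0=1$ again. For $\kappa\ge1$, the event that $\kappa\le|Y^i|\le2\kappa$ for all $1\le i\le j$ has probability at least $\exp(-C\kappa^2)$.

Fix such a path and apply a kick of size $\kappa\delta$ at time $0$. Then
$$Z^0=\frac{\beta}{\omega J_0(\omega)}\sin(\omega\kappa\delta)+O_*(\delta).$$
By (23), the quadratic terms in (24) have expectation at most $C_\kappa\delta^2$ up to time $j$. Iterating (24) and then applying (22) gives
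$$\mathbb E_y\Bigl|\bar\phi^{a,j}-\frac{\beta^j}{J_0(\omega)}\,\kappa\delta\,y^1\cdots y^j\Bigr|\le C\kappa^j\delta+C_\kappa\delta^2,$$
where $\beta^j$ and $\kappa^j$ are powers. The main term has modulus at least $c\kappa^{j+1}\delta$.

Take $\kappa$ large and then $N$ large. Markov's inequality and Lemma A.1 show that the original ensemble satisfies
$$\mathbb P\bigl(|\bar\phi^{a,j}|>2c_1\kappa^{j+1}\delta\bigr)\ge\exp(-C\kappa^2).$$
The $\tilde\phi_\ell^{a,j}$ are i.i.d., centered, and sub-Gaussian. Their average exceeds $c_1\kappa^{j+1}\delta$ in modulus with probability at most $2\exp(-c\kappa^4)$. Since $W^j$ dominates the difference of the two averages, the claim follows by taking $\kappa^2$ to be a small multiple of $\log k$. ∎

## Appendix A. Auxiliary Results

### A.1. Removing a Kick

**Lemma A.1.** *Fix $y$. Add the same deterministic vector $\delta h$ to $N$ independent Gaussian inputs of the EnKF, each with covariance $\Gamma\succ0$. Then, for every measurable set $\mathcal A$ of ensemble trajectories,*
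$$\mathbb P_y(\text{ensemble}\in\mathcal A)\ge\exp(-h^\top\Gamma^{-1}h)\;\mathbb P_y(\text{kicked ensemble}\in\mathcal A)^2.$$

*Proof.* The density of the shifted inputs relative to the original ones has second moment $\exp(N\delta^2h^\top\Gamma^{-1}h)$, and $N\delta^2=1$. Apply the Cauchy–Schwarz inequality. ∎

### A.2. Comparing the Three Errors

**Lemma A.2.** *In Sections 3 and 4, the stated upper bounds for $e^j$ imply those for $W^j$ and $D^j$. Conversely, suppose that $\mathbb P(D^j>t\delta)\ge ct^{-\alpha}$ for $t_0\le t\le c\sqrt N$, as a lower limit in $j$ or as a lower limit of time averages. Then the same holds for all three errors and $1\le t\le c'\sqrt N$, with a smaller constant $c'$.*

*Proof.* We have $D^j-|\bar v^{a,j}-m^{a,j}|\le W^j\le e^j$. In both sections $\bar v^{a,j}-m^{a,j}=O_*(\delta)$, which gives the first statement. It also gives
$$\mathbb P(W^j>t\delta)\ge\mathbb P(D^j>2t\delta)-C_\alpha t^{-\alpha-1}.$$
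This proves the second statement for $t_1\le t\le c\sqrt N/2$, with $t_1$ large. For $1\le t<t_1$, use the bound at $t_1$. It is available whenever $c'\sqrt N\ge1$, provided that $c'\le c/(2t_1)$. ∎

### A.3. An Instability Function

The function below is a discrete-time version of Chetaev's classical instability function.

**Lemma A.3.** *Let $L_1,\dots,L_p$ have the form (14), and suppose that $\mathbf M=L_p\cdots L_1$ has spectral radius at least $5$. After a cyclic relabeling, there are $h\in\mathbb R^n$, $\lambda>3$, $\gamma>0$, and a positively homogeneous Lipschitz function $V$ satisfying (15).*

*Proof.* Let $f_p$ be a complex left eigenvector of $\mathbf M$ with eigenvalue $\vartheta$, where $|\vartheta|\ge5$. Set $f_{i-1}=f_iL_i$, so that $f_0=\vartheta f_p$. Each $f_i$ is a left eigenvector, with eigenvalue $\vartheta$, of the cyclic product whose first factor applied is $L_{i+1}$.

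Suppose that every $f_i$ vanishes on $\mathbb R^n\times\{0\}$. Then $f_{i-1}(0,S)=f_i(0,ESE^\top)$ by (14). Since $\|E\|<1$, this gives $\|f_0\|\le\|f_p\|$, which is impossible. After relabeling, we may therefore assume that $f_0(h,0)\ne0$ for some real $h$.

Choose $\lambda\in(3,5)$ different from the modulus of every eigenvalue of $\mathbf M$. Write $z=z_++z_-$ along the real spectral subspaces for moduli above and below $\lambda$. Then $(h,0)_+\ne0$. There are norms $|\cdot|_\pm$ on these subspaces, and $\gamma'>0$, such that
$$|\mathbf Mz_+|_+\ge(\lambda+\gamma')|z_+|_+,\qquad|\mathbf Mz_-|_-\le(\lambda-\gamma')|z_-|_-.$$
Put $V(z)=|z_+|_+-|z_-|_-$, and rescale the two norms so that $V(h,0)=1$. Then
$$V(\mathbf Mz)\ge\lambda V(z)+\gamma'\bigl(|z_+|_++|z_-|_-\bigr),$$
and (15) follows from the equivalence of norms on $\mathcal Z$. ∎

## References

[1] F. J. N. Jorgensen, R. Baptista, F. Hoffmann, and Y. Marzouk, *Quantitative Wasserstein propagation of chaos for transport ensemble filters*, arXiv:2606.25346 (2026).

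[2] G. Evensen, *The ensemble Kalman filter: theoretical formulation and practical implementation*, Ocean Dynamics 53 (2003), 343–367.

[3] F. Le Gland, V. Monbet, and V.-D. Tran, *Large sample asymptotics for the ensemble Kalman filter*, in The Oxford Handbook of Nonlinear Filtering, Oxford University Press, 2011, 598–631.

[4] J. Mandel, L. Cobb, and J. D. Beezley, *On the convergence of the ensemble Kalman filter*, Appl. Math. 56 (2011), 533–541.

[5] E. Calvello, P. Monmarché, A. M. Stuart, and U. Vaes, *Accuracy of the ensemble Kalman filter in the near-linear setting*, SIAM J. Numer. Anal. 64 (2026), 391–429.

[6] P. Del Moral and J. Tugaut, *On the stability and the uniform propagation of chaos properties of ensemble Kalman–Bucy filters*, Ann. Appl. Probab. 28 (2018), 790–850.

[7] P. Del Moral and E. Horton, *A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters*, arXiv:2107.01855 (2021).

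[8] P. Del Moral, B. Nasri, and B. Rémillard, *Fluctuations and long-time stability of multivariate ensemble Kalman filters*, arXiv:2601.17392 (2026).

[9] X. Cheng, D. Sanz-Alonso, and N. Waniorek, *Time-uniform accuracy of ensemble Kalman filters with localization*, arXiv:2609.23927 (2026).

[10] P. Del Moral, A. Kurtzmann, and J. Tugaut, *On the stability and the uniform propagation of chaos of a class of extended ensemble Kalman–Bucy filters*, SIAM J. Control Optim. 55 (2017), 119–155.

[11] J. Vuckovic, *Propagation of chaos for nonlinear Markov chains*, arXiv:2602.07537 (2026).

[12] A. N. Bishop and P. Del Moral, *On the mathematical theory of ensemble (linear-Gaussian) Kalman–Bucy filtering*, Math. Control Signals Systems 35 (2023), 835–903.

[13] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math. 131 (1973), 207–248.

[14] C. M. Goldie, *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab. 1 (1991), 126–166.

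[15] P. H. Baxendale and D. W. Stroock, *Large deviations and stochastic flows of diffeomorphisms*, Probab. Theory Related Fields 80 (1988), 169–215.

[16] A. S. Pikovsky, *Statistics of trajectory separation in noisy dynamical systems*, Phys. Lett. A 165 (1992), 33–36.

[17] H. Nakao, *Asymptotic power law of moments in a random multiplicative process with weak additive noise*, arXiv:cond-mat/9802030 (1998).

[18] J. Teramae and Y. Kuramoto, *Strong desynchronizing effects of weak noise in globally coupled systems*, arXiv:nlin/0102006 (2001).

[19] *Sequential probabilistic tubes for discrete-time systems with multiplicative sub-Gaussian noise*, arXiv:2612.39855 (2026).

[20] G. Lorden, *On excess over the boundary*, Ann. Math. Statist. 41 (1970), 520–527.
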